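\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MK}{\mathrm{MK}}
\newcommand{\RMK}{\overline{\mathrm{MK}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cut}{\mathrm{cut}}

\title{Cutting the Circle Once:\\ Rotation-Invariant Transportation Distances of Order $\lambda\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Monge-Kantorovich distance between two distributions on the circle can be computed on the line after a suitable cut, but this cut depends on both distributions. This paper studies what is lost when distributions are compared up to rotation and each one must choose its own cut, knowing only a common random seed. We consider distributions made of $N$ equal masses and orders $2\le\lambda\le\infty$, and write $\ell=\min(\lambda,\log N)$. We first construct a rule for which the expected distance on the line between two cut distributions is at most $C\ell\log N$ times their rotation-invariant distance. We then prove that every rule loses a factor $c\,\ell(\log N)^{1-1/\lambda}$. The bounds match when $\lambda\ge\log\log N$. In particular, the optimal loss for the bottleneck distance is of order $(\log N)^2$. The upper bound extends to translations of signals on any finite abelian group. In a last part, we show for even $N$ that a rule used for two different orders loses a power of $N$ for one of them.
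\end{abstract}

\section{Introduction}

Given two probability distributions $f$ and $f'$ on a space with distance $d$, the Monge-Kantorovich distance of order $\lambda\in[1,\infty]$ is
\[
\MK_\lambda(f,f')=\inf_{\pi}\|d\|_{L^\lambda(\pi)},
\]
where $\pi$ ranges over the couplings of $f$ and $f'$. The case $\lambda=\infty$ is the bottleneck distance. These distances have been used to compare histograms in computer vision since the work of Rubner, Tomasi and Guibas~\cite{RTG}. On the line they are very convenient for retrieval. Each distribution is stored as the sorted list of its points, and lists are compared entry by entry.

Many histograms, such as those of hues or gradient orientations, live on a circle. Delon, Rabin and Gousseau~\cite{DRG} proved that, for convex costs, the circle can be cut so that the problem becomes a problem on the line; see also~\cite{WPMK,DSS}. In their experiments, higher orders $\lambda$ are more robust to shifts of the modes. However, the cut has to be found again for each pair. Moreover, an orientation histogram or a descriptor along a closed contour has no natural origin, so it should be compared up to rotation. For one pair, this is the necklace alignment problem~\cite{Bre}. For a database, the usual remedy is to let each histogram pick its own origin, as the SIFT descriptor does with its dominant orientation~\cite{Lowe}. A deterministic choice is discontinuous, which is a general obstruction to canonical forms~\cite{DLS}. One can still hope that a random choice is stable on average.

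Earlier work on distances modulo shifts mostly concerns the $L^1$ and Euclidean norms. Khot and Naor~\cite{KN} showed that binary strings modulo cyclic shifts need distortion $\Omega(\log N)$ to embed in $L^1$, and sketches for this distance are built in~\cite{AGMP}. Hilbert embeddings of orbit spaces are studied in~\cite{CIM,BDMQV,DR}. Embeddings of this kind cannot handle $\lambda>2$. Near a generic distribution of $N$ masses, the rotation-invariant distance is the norm of $\ell_\lambda^N$ modulo constants. By differentiation and cotype~\cite{BL}, any descriptor with values in $L^1$ or in a Hilbert space then has distortion at least of order $N^{1/2-1/\lambda}$. The couplings of~\cite{LA19} on $\ell_\lambda^N$ also lose a power of $N$. The random partitions of~\cite{KPS,NR} avoid this loss, but they are built for a finite set of points known in advance. To our knowledge, no subpolynomial bound for the choice of a cut was known for any $\lambda>2$.

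The goal of this paper is to show that the loss is polylogarithmic on the whole range $2\le\lambda\le\infty$, and to find its exact order when $\lambda\ge\log\log N$.

\paragraph{\bf\em Outline}
Section~\ref{sec:main} defines cutting rules, states the results and describes the proofs. Section~\ref{sec:app} gives two applications. Section~\ref{sec:two} asks whether one rule can serve two orders. Complete proofs of the two main bounds are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Cutting rules on the circle}\label{sec:main}

We write $A\lesssim B$ when $A\le CB$ for an absolute constant $C$. Logarithms are natural unless a base is indicated.

\subsection{Definitions}

Let $S^1=\R/\Z$, and consider distributions $f=\frac1N\sum_{k=0}^{N-1}\delta_{a_k}$ on $S^1$. Points may coincide, so any histogram built from $N$ samples has this form, whatever its number of bins. The \emph{rotation-invariant distance} is
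\[
\RMK_\lambda(f,f')=\min_{\theta\in S^1}\MK_\lambda(f,R_\theta f'),
\]
where $R_\theta$ is the rotation by $\theta$.

Lift the points of $f$ to a nondecreasing sequence $(a_k)_{k\in\Z}$ with $a_{k+N}=a_k+1$. Cutting the circle before the $h$-th point gives the points $a_h,\dots,a_{h+N-1}$ on the line. We translate them to have mean zero and call the resulting distribution the \emph{unrolling} $f^h$. It depends only on $h\in\Z_N$.

A \emph{cutting rule} is a family of random variables $\cut(f)$, all defined on one probability space, such that $\cut(f)$ is an unrolling of $f$. Its \emph{distortion} for the order $\lambda$ is the smallest $D$ such that
\begin{equation}\label{eq:dist}
\E\,\MK_\lambda\big(\cut(f),\cut(f')\big)\le D\;\RMK_\lambda(f,f')\qquad\text{for all }f,f'.
\end{equation}
The distance on the left is taken on the line. It is never smaller than $\RMK_\lambda(f,f')$, because wrapping the line around the circle does not increase distances. Hence $D\ge1$. We denote by $D_\lambda(N)$ the infimum of the distortions of all rules.

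\subsection{The price of choosing the cut separately}

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that, for all $N\ge3$ and $2\le\lambda\le\infty$, with $\ell=\min(\lambda,\log N)$,
\[
c\,\ell\,(\log N)^{1-1/\lambda}\;\le\; D_\lambda(N)\;\le\; C\,\ell\,\log N .
\]
\end{theorem}

The ratio between the two bounds is of order $(\log N)^{1/\lambda}$, which is bounded for $\lambda\ge\log\log N$. Thus $D_\lambda(N)$ is of order $\lambda\log N$ when $\max(2,\log\log N)\le\lambda\le\log N$, and of order $(\log N)^2$ for all larger $\lambda$, including $\lambda=\infty$. For a fixed finite $\lambda$ a gap remains. The lower bound does show that, for every fixed $\lambda>2$, the loss grows faster than $\sqrt{\log N}$.

\subsubsection{Reduction to shifts of a vector}

For a finite abelian group $G$ of order $N$ and $x\in\R^G$, set
\[
\|x\|_\lambda=\Big(\frac1N\sum_k|x_k|^\lambda\Big)^{1/\lambda},\qquad(\tau_hx)_k=x_{k+h}.
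\]
To a distribution $f$ we associate the vector $x\in\R^{\Z_N}$ obtained from $(a_k-k/N)_k$ by subtracting its mean. It is defined up to a shift, and $\|x\|_\infty\le1$. Since sorting is optimal on the line,
\begin{equation}\label{eq:line}
\MK_\lambda(f^h,f'^{h'})=\|\tau_hx-\tau_{h'}x'\|_\lambda .
\end{equation}
By \cite[Theorem 1]{DRG}, the distance on the circle is the minimum over $h\in\Z$ of $\|(a_{k+h}-a'_k)_k\|_\lambda$; the case $\lambda=\infty$ follows by taking a limit. Therefore $\RMK_\lambda(f,f')=\min_{h,\theta}\|\tau_hx-x'-\theta\|_\lambda$. Since $x$ and $x'$ have mean zero, this gives
\begin{equation}\label{eq:circle}
\RMK_\lambda(f,f')\le\min_h\|\tau_hx-x'\|_\lambda\le2\,\RMK_\lambda(f,f').
\end{equation}

\begin{theorem}\label{th:group}
Let $G$ be a finite abelian group of order $N\ge2$ and let $2\le\lambda<\infty$. There are random vectors $S(x)$, indexed by the $x\in\R^G$ with $\|x\|_\lambda\le1$ and defined on one probability space, such that $S(x)$ is a shift of $x$, $S(\tau_hx)=S(x)$ for all $h$, and
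\[
\E\,\|S(x)-S(x')\|_\lambda\lesssim\lambda\,\log N\;\min_h\|\tau_hx-x'\|_\lambda .
\]
\end{theorem}

Put $p=\max(2,\log N)$. For $\lambda\le p$, Theorem~\ref{th:group} together with \eqref{eq:line} and \eqref{eq:circle} gives the upper bound of Theorem~\ref{th:main}. For $\lambda>p$ we use the rule of order $p$, since $\|\cdot\|_p\le\|\cdot\|_\lambda\le e\|\cdot\|_p$.

\paragraph{\bf\em Idea of the proof}
The rule builds a random list of characters of $G$. The list defines a kernel, concentrated on the shifts that its characters do not yet distinguish. Let $\sigma$ be the oscillation of $x$ under this kernel. The next character is drawn from the power spectrum of a nonlinear transform of $x$. On average it reduces the mass of the kernel by a constant factor, so about $\log N$ characters suffice. A perturbation of size $\delta$ changes a draw with probability about $\lambda\delta/\sigma$, and this costs about $\sigma$. The key point is that the kernel depends on $x$ only through the list, which is a discrete object. A perturbation that does not change the list is therefore not amplified from one step to the next. The shift itself is then determined by noisy observations of the phases of the selected Fourier coefficients.

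For the lower bound, we superpose about $\log N$ layers with dyadic periods and disjoint supports. Each layer forces the rule to decide one more binary digit of the cut. The entries of a layer have exponential tails, so its norm is about $\ell$ times the size of a random step. Such a step nevertheless changes the digit with constant probability.

Several ingredients are borrowed. Drawing characters from a power spectrum to shrink a set of candidate shifts is the principle of Simon's algorithm~\cite{Sim}. The nonlinear transform is a variant of the Mazur map, used for $\ell_\lambda$ in~\cite{Mat,KPS,NR}. The sequential Poisson coupling is due to Li and Anantharam~\cite{LA19,LA21}. Telescoping volume ratios across scales is familiar from~\cite{FRT}. A single layer of the lower bound plays the role of the expanders in~\cite{Mat}.

\section{Applications}\label{sec:app}

\subsection{Retrieval up to rotation}

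Draw the seed once and store each distribution of a database as the sorted list of the points of $\cut(f)$. A comparison is then one $\ell_\lambda$ distance between two lists of $N$ numbers.

\begin{corollary}
Let $2\le\lambda\le\infty$ and $N\ge3$. Let the query $f$ and the database $f_1,\dots,f_P$ consist of $N$ equal masses each, and be independent of the seed. With the rule of Theorem~\ref{th:main}, let $\hat\imath$ minimize $\MK_\lambda(\cut(f),\cut(f_i))$. Then
\[
\E\,\RMK_\lambda(f,f_{\hat\imath})\lesssim\ell\log N\;\min_i\RMK_\lambda(f,f_i).
\]
\end{corollary}

\begin{proof}
If $f_{i}$ is a true nearest neighbor, then $\RMK_\lambda(f,f_{\hat\imath})\le\MK_\lambda(\cut(f),\cut(f_{\hat\imath}))\le\MK_\lambda(\cut(f),\cut(f_i))$. Apply \eqref{eq:dist}.
\end{proof}

The factor does not depend on the size $P$ of the database.

\subsection{Translations of images}

Theorem~\ref{th:group} also applies to $G=\Z_n\times\Z_n$. Bounded periodic images can therefore be registered one at a time, without a reference image. In the uniform norm, the expected distance between two registered images is $O((\log n)^2)$ times their distance under the best translation.

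\section{Can one rule serve two orders?}\label{sec:two}

On the line, the same coupling is optimal for all convex costs. The rule of Theorem~\ref{th:main} depends on $\lambda$, and this cannot be avoided.

\begin{proposition}
Let $N\ge8$ be even and $1\le\lambda<\mu\le\infty$. If a rule has distortion $D$ for the order $\lambda$ and $D'$ for the order $\mu$, then $DD'\ge N^{1/\lambda-1/\mu}/32$.
\end{proposition}

\begin{proof}
Let $a>0$, $s=(a,-a,0,\dots,0)$ and $t_k=(-1)^k$. Put $x=s+t$ and $x'=s-t$. After multiplication by a small common factor, which we ignore, these are the vectors of two distributions. We have $\|x-x'\|_\mu=2$ and $\|x-\tau_1x'\|_\lambda\le4aN^{-1/\lambda}$. If $h$ is even, then $\|x-\tau_hx'\|_\lambda\ge1$. If $h$ is odd, then $\|x-\tau_hx'\|_\mu\ge aN^{-1/\mu}$. Whatever the cuts, one of these two cases occurs. Taking expectations gives $1\le4aDN^{-1/\lambda}+2D'N^{1/\mu}/a$, and it remains to optimize in $a$.
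\end{proof}

\section{Conclusion}

For distributions of $N$ equal masses and orders $\lambda\ge2$, both the search for a cut and the search for a rotation can be replaced by one random choice per distribution, at a polylogarithmic loss. The order of this loss has been determined for $\lambda\ge\log\log N$. For fixed $\lambda$, it lies between $(\log N)^{1-1/\lambda}$ and $\log N$ up to constants, and we do not know its exact order. We have not treated $\lambda<2$ or unequal masses, and we make no claim about the time needed to compute the cut.

\appendix

\section{Appendix: Proof of Theorem~\ref{th:group}}\label{app:upper}

\subsection{Introduction}

In this appendix $\|\cdot\|$ denotes $\|\cdot\|_\lambda$ on $\R^G$, and $|\cdot|$ denotes Euclidean norms. Fix $x$ with $\|x\|\le1$ and put
\[
\rho(h)=\|\tau_hx-x\|\le2 .
\]
The function $\rho$ is symmetric and subadditive. When a second vector $x'$ of the unit ball is considered, its objects carry a prime and $\delta=\|x-x'\|$.

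\subsubsection{Kernels and oscillations}

For a list $L=(\chi_1,\dots,\chi_m)$ of characters of $G$, possibly empty, define
\[
d_L(h)^2=\sum_{i\le m}|1-\chi_i(h)|^2,\qquad Z_L=\sum_he^{-d_L(h)^2}\in[1,N],\qquad K_L(h)=\frac{e^{-d_L(h)^2}}{Z_L}.
\]
For $k\in G$, let $w_k$ be the average over $[0.8,\,0.9]$ of the quantile function of $|x_{k+g}-x_k|$, where $g$ has law $K_L$. Then
\begin{equation}\label{eq:quant}
K_L\{g:|x_{k+g}-x_k|\le w_k\}\ge0.8,\qquad K_L\{g:|x_{k+g}-x_k|\ge w_k\}\ge0.1 .
\end{equation}
The \emph{oscillation} of $x$ is $\sigma=\|w\|\le20$. Let $u=x-x'$. Since the monotone coupling is optimal, $|w_k-w'_k|\le10\,\E_{g\sim K_L}|u_{k+g}-u_k|$. Hence
\begin{equation}\label{eq:wlip}
\|w-w'\|\le20\,\delta .
\end{equation}

\subsubsection{Spectra}

Let $\psi_{a,w}\in L^2(\R)$ be the square root of the Gaussian density with mean $a$ and variance $w^2$. Define
\[
\Theta(k,s)=\sigma^{1-\lambda/2}\,w_k^{\lambda/2}\,\psi_{x_k,w_k}(s),
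\]
with value $0$ if $w_k=0$. In $L^2(G\times\R)$, where $G$ carries the uniform probability, $\Theta$ has norm $\sigma$.

A \emph{mark} is a pair $(\chi,s)\in\widehat G\times\R$. Integrals over marks use the product of counting measure and Lebesgue measure. Put
\[
F(\chi,s)=\frac1{\sqrt\sigma}\cdot\frac1N\sum_k\Theta(k,s)\overline{\chi(k)},\qquad A(\chi,s)=\sqrt\sigma\,\frac{F(\chi,s)}{|F(\chi,s)|},
\]
with $F=0$ if $\sigma=0$, and $A=0$ where $F=0$. Parseval's identity gives $\int|F|^2=\sigma$. If $x$ is replaced by $\tau_hx$, then $\sigma$ is unchanged, while $F(\chi,s)$ and $A(\chi,s)$ are multiplied by $\chi(h)$.

\subsection{Preliminary results}

\begin{lemma}\label{lem:spec}
Fix a list $L$, and write $(L,\chi)$ for $L$ followed by $\chi$.
\begin{itemize}
\item[(a)] If $d_L(h)^2\le1/2$, then $\rho(h)\le2\sigma$.
\item[(b)] $\int|F(\chi,s)|^2\,\big(\log Z_L-\log Z_{(L,\chi)}\big)\ge\sigma/650$.
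\item[(c)] $\int\big||F|^2-|F'|^2\big|\lesssim\lambda\delta$, and
\[
\int\min(|F|^2,|F'|^2)\,|A-A'|^2\lesssim\lambda\delta\,\min(\lambda\delta,\sigma+\sigma').
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The identity $2\cos\alpha-\cos(\alpha+\beta)-\cos(\alpha-\beta)=2\cos\alpha\,(1-\cos\beta)$ gives
\[
d_L(g+h)^2+d_L(g-h)^2-2d_L(g)^2\le2d_L(h)^2 .
\]
Since $K_L$ is symmetric, the relative entropy of $K_L$ with respect to its translate by $h$ is at most $d_L(h)^2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Fix $k$ and let $l=k+g$ with $g\sim K_L$. By \eqref{eq:quant}, the event $|x_l-x_k|\le w_k$ has probability at least $0.8$. The event $|x_l-x_{k+h}|\le w_{k+h}$ has probability at least $0.8-1/2$. These events intersect, so $|x_{k+h}-x_k|\le w_k+w_{k+h}$. Taking norms proves (a).

(b) Suppose that $|a-\tilde a|\ge w>0$ and $\tilde w=tw>0$. Then
\[
\langle\psi_{a,w},\psi_{\tilde a,\tilde w}\rangle\le\sqrt{\frac{2t}{1+t^2}}\,\exp\Big(-\frac1{4(1+t^2)}\Big)\le0.96,
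\]
as one sees by separating $t\le2$ and $t\ge2$. So the squared distance from $\psi_{a,w}$ to any multiple of $\psi_{\tilde a,\tilde w}$ is at least $1/13$. By the second inequality of \eqref{eq:quant},
\[
\E_{g\sim K_L}\|\Theta(\cdot+g,\cdot)-\Theta\|_{L^2}^2\ge\sigma^2/130 .
\]
By Parseval's identity this reads $\int|F|^2\,\E_{g\sim K_L}|1-\chi(g)|^2\ge\sigma/130$. Finally, $1-e^{-v}\ge v/5$ on $[0,4]$, so
\[
\log Z_L-\log Z_{(L,\chi)}\ge1-\frac{Z_{(L,\chi)}}{Z_L}\ge\frac15\,\E_{g\sim K_L}|1-\chi(g)|^2 .
\]

(c) Regard $\Theta$ as a function of two independent variables $x\in\R^G$ and $w\in[0,\infty)^G$. It is continuous, and it is smooth where all $w_k>0$. The functions $\psi$, $\partial_a\psi$ and $\partial_w\psi$ are orthogonal, with squared norms $1$, $1/(4w^2)$ and $1/(2w^2)$. Thus the differential of $w^{\lambda/2}\psi_{a,w}$ has squared norm
\[
\tfrac14\,w^{\lambda-2}\big(da^2+(\lambda^2+2)\,dw^2\big).
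\]
We apply H\"older's inequality, which uses $\lambda\ge2$, and add the differential of the factor $\sigma^{1-\lambda/2}$. This gives
\[
\|d\Theta\|_{L^2}\le\tfrac12\|dx\|+\Big(\tfrac12\sqrt{\lambda^2+2}+\tfrac\lambda2-1\Big)\|dw\|\le\tfrac12\|dx\|+\lambda\|dw\| .
\]
Integrating along a segment and using \eqref{eq:wlip}, we obtain $\|\Theta-\Theta'\|_{L^2}\le21\lambda\delta$.

Assume that $\sigma\ge\sigma'$ and put $\gamma=\sqrt\sigma\,\|F-F'\|_{L^2}$. Then $\gamma\le2\sigma$, and
\[
\gamma\le\|\Theta-\Theta'\|_{L^2}+\tfrac12(\sigma-\sigma')\le32\lambda\delta .
\]
By Cauchy-Schwarz, $\int\big||F|^2-|F'|^2\big|\le2\gamma$. Nonzero complex numbers satisfy $\min(|z|,|z'|)\,\big|z/|z|-z'/|z'|\big|\le|z-z'|$. Therefore
\[
\min(|F|,|F'|)\,|A-A'|\le\sqrt\sigma\,|F-F'|+(\sqrt\sigma-\sqrt{\sigma'})\,|F| .
\]
Since $\sqrt\sigma-\sqrt{\sigma'}\le\|F-F'\|_{L^2}$, the right side has $L^2$ norm at most $2\gamma$. Both estimates follow.
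\end{proof}

The next lemma controls the recovery of a shift from noisy phases. Given characters $\chi_1,\dots,\chi_m$, let $U_h$ be the unitary map of $\C^m=\R^{2m}$ that multiplies the $i$-th coordinate by $\chi_i(h)$.

\begin{lemma}\label{lem:dec}
Let $\Psi,\Psi'\in\C^m$, and put
\[
D(h)=|U_h\Psi-\Psi|,\qquad Z(s)=\sum_he^{-sD(h)^2},\qquad\Delta=\log\frac{Z(1/16)}{Z(1)} .
\]
Let $g\in G$ and $Y=U_g\Psi'+\xi$, where $\xi$ is a standard Gaussian vector. Given $Y$, draw $\hat g=h$ with probability proportional to $e^{-|Y-U_h\Psi|^2/2}$. Then
\[
\E\exp\big(D(\hat g-g)^2/32\big)\le\exp\big((\Delta+|\Psi-\Psi'|^2)/2\big).
\]
\end{lemma}

\begin{proof}
We may take $g=0$. Suppose first that $\Psi'=\Psi$. Let $p^c$ be the standard Gaussian density centered at $c$, and let $p_l=p^{U_l\Psi}$. Let $l$ be random with law $\kappa=e^{-D^2}/Z(1)$, whose entropy is $H=\log Z(1)+\E_\kappa D^2$. Put $a=\E_\kappa U_l\Psi$ and $V=\E_\kappa|U_l\Psi-a|^2$, so that $V+|\Psi-a|^2=\E_\kappa D^2$.

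Fix $h$ and let $c=(a+U_ha)/2$. By Jensen's inequality, $\log\sum_lp_l$ is at least $H+\E_\kappa\log p_l$, and also at least $H+\E_\kappa\log p_{l+h}$. Since $G$ is abelian, $|a-U_ha|\le D(h)$. Averaging the two bounds gives
\[
\log\sum_lp_l\ge H+\log p^c-V/2-D(h)^2/8 .
\]
On the other hand,
\[
\int\frac{p_0p_h}{p^c}=\exp\langle\Psi-c,U_h\Psi-c\rangle\le\exp\big(|\Psi-a|^2-D(h)^2/4\big).
\]
It follows that
\[
\PP(\hat g=h)=\int\frac{p_0p_h}{\sum_lp_l}\le\frac{e^{-D(h)^2/8}}{Z(1)},
\]
and hence $\E\,e^{D(\hat g)^2/16}\le e^\Delta$. For general $\Psi'$, use Cauchy-Schwarz and the identity $\int(p^{\Psi'})^2/p^\Psi=e^{|\Psi-\Psi'|^2}$.
\end{proof}

The third lemma is a form of the Poisson matching lemma~\cite{LA21}. Consider a Poisson process of points $(y,t)\in\R^n\times(0,\infty)$ with Lebesgue intensity. For a positive probability density $p$, let $Y_p$ be the first coordinate of the point that minimizes $t/p(y)$. The law of $Y_p$ has density $p$.

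\begin{lemma}\label{lem:poi}
The function $\eta(y)=\PP(Y_{p'}\ne Y_p\mid Y_p=y)$ satisfies $\int\eta^2p\le9\,\KL(p\,\|\,p')$.
\end{lemma}

\begin{proof}
A point at $(y,t)$ wins for both densities with probability
\[
\exp\Big(-t\int\max\big(p/p(y),\,p'/p'(y)\big)\Big).
\]
Integrate in $t$ and put $r=p(y)/p'(y)$. With $T=\frac12\int|p-p'|$, we get
\[
1-\eta(y)=\frac1{\int\max(p,rp')}\ge\frac{\min(1,1/r)}{1+T}.
\]
Hence $\eta\le(1-p'/p)_++T\le2(1-\sqrt{p'/p})_++T$. Let $H^2=\int(\sqrt p-\sqrt{p'})^2$. Then $T\le H$, so the $L^2(p)$ norm of $\eta$ is at most $3H$. Finally $H^2\le\KL(p\,\|\,p')$.
\end{proof}

\subsection{Construction of the rule}

\subsubsection{Drawing the marks}

Let $\Pi$ be a Poisson process of points $(t,\chi,s,v)$, where $t,v>0$ have Lebesgue intensity and $(\chi,s)$ is a mark. The same $\Pi$ is used for all $x$. Start with the empty list and let the time $t$ increase. A point is \emph{accepted} if $v<|F(\chi,s)|^2$, where $F$ is computed with the current list. We then record $A(\chi,s)$ and append $\chi$ to the list.

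Marks are accepted at rate $\sigma(t)\le20$, the oscillation for the current list. Let $\chi_i$ and $A_i$ be the character and the number recorded at the $i$-th acceptance. Let $\sigma_i$ be the oscillation for the list of the first $i-1$ characters, so that $|A_i|^2=\sigma_i$. By Lemma~\ref{lem:spec}(b), $\log Z_{L(t)}+\frac1{650}\int_0^t\sigma$ is a supermartingale. It starts at $\log N$ and $\log Z_{L(t)}\ge0$, so
\begin{equation}\label{eq:budget}
\E\int_0^\infty\sigma(t)\,dt\le650\log N .
\end{equation}

For two vectors $x$ and $x'$, let $\zeta\le\infty$ be the first time at which a point is accepted for exactly one of them. Let $Q(t)$ be the sum of $|A_i-A'_i|^2$ over the marks accepted up to time $t$ and strictly before $\zeta$. Before $\zeta$ the two lists agree, so Lemma~\ref{lem:spec}(c) bounds the hazard rate of $\zeta$ and the compensator of $Q$. Using also \eqref{eq:budget} for $x$ and $x'$, we obtain, for every stopping time $T$,
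\begin{equation}\label{eq:Q}
\text{hazard rate of }\zeta\lesssim\lambda\delta,\qquad\E\,Q(T)\lesssim(\lambda\delta)^2\,\E T,\qquad\E\,Q(\infty)\lesssim\lambda\delta\log N .
\end{equation}

\subsubsection{Observing the phases}

For $j\ge0$, let $m_j$ be the number of marks accepted up to time $2^j$, and put
\[
\Psi_j=2^{j/2}(A_1,\dots,A_{m_j}).
\]
Given $\Pi$, the \emph{model of $x$} is the joint law of
\[
X=\tau_gx,\qquad Y_j=U_g\Psi_j+\xi_j\quad(j\ge0),
\]
where $g$ is uniform on $G$ and the $\xi_j$ are independent standard Gaussian vectors. We write $Y=(Y_j)_{j\ge0}$. Replacing $x$ by $\tau_hx$ leaves the marks unchanged and replaces $\Psi_j$ by $U_h\Psi_j$. The model therefore depends only on the orbit of $x$. Note also that
\begin{equation}\label{eq:psi}
|\Psi_j-\Psi'_j|^2=2^jQ(2^j)\qquad\text{if }2^j<\zeta .
\end{equation}

\begin{lemma}\label{lem:radius}
There are radii $2=r_{-1}\ge r_0\ge r_1\ge\cdots$ and estimators $\hat X_j(Y)$, $j\ge-1$, with the following properties. Both $r_j$ and the map $\hat X_j$ are determined by $x$ and by $\Pi$ up to time $2^j$. The estimator uses only $Y_0,\dots,Y_j$ and auxiliary randomness. Moreover,
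\begin{equation}\label{eq:radii}
\E\sum_{j\ge0}2^jr_{j-1}\lesssim\log N .
\end{equation}
Finally, let $x'$ be given, and suppose that $j=-1$ or $2^j<\zeta$. Conditionally on $\Pi$, the variables
\[
e_j=\big(\|X-\hat X_j(Y)\|-\delta-2^8Q(\infty)\big)_+,\qquad e'_j=\big(\|X'-\hat X_j(Y')\|-\delta-2^8Q(\infty)\big)_+
\]
have $L^2$ norm at most $r_j$, in the models of $x$ and of $x'$ respectively.
\end{lemma}

\begin{proof}
Let $D_j,Z_j,\Delta_j$ be the quantities of Lemma~\ref{lem:dec} for $\Psi_j$. Thus
\[
D_j(h)^2=2^j\sum_{i\le m_j}\sigma_i|1-\chi_i(h)|^2 .
\]
Let $s_j=\min_{t\le2^j}\sigma(t)=\min_{i\le m_j+1}\sigma_i$. We first show that
\begin{equation}\label{eq:dom}
\rho(h)>2s_j\quad\Longrightarrow\quad D_j(h)^2\ge2^{j-2}\rho(h).
\end{equation}
Let $n\le m_j$ be the smallest integer with $\sigma_{n+1}<\rho(h)/2$. Lemma~\ref{lem:spec}(a), applied to the first $n$ characters, gives $\sum_{i\le n}|1-\chi_i(h)|^2>1/2$. Since $\sigma_i\ge\rho(h)/2$ for $i\le n$, this proves \eqref{eq:dom}.

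Let $\mathcal B$ be the set of powers of two $b$ such that $\rho$ takes a value in $[b,2b)$. Keeping every third element of $\mathcal B$, we find $n\ge|\mathcal B|/3$ elements $g_1,\dots,g_n$ with $0<\rho(g_{i+1})\le\rho(g_i)/4$. By subadditivity their $2^n$ subset sums are distinct. Hence $|\mathcal B|\le3\log_2N$.

Suppose that $2^j<\zeta$, and draw $\hat g$ from $Y_j$, or from $Y'_j$, as in Lemma~\ref{lem:dec} with $\Psi=\Psi_j$. Let $h$ be the difference between $\hat g$ and the true shift. In both models, the distance from $\tau_{\hat g}x$ to the true vector is at most $\rho(h)+\delta$. Put
\[
R=2s_j+2^{8-j}\Delta_j+2^8Q(\infty).
\]
If $R<\rho(h)<2b$, then $(\Delta_j+2^jQ(2^j))/2\le2^{j-8}b$. If moreover $\rho(h)\ge b$, then \eqref{eq:dom} gives $D_j(h)^2/32\ge2^{j-7}b$. By Lemma~\ref{lem:dec}, \eqref{eq:psi} and Markov's inequality,
\[
\PP\big(\rho(h)>R,\ b\le\rho(h)<2b\ \big|\ \Pi\big)\le\exp(-2^{j-8}b).
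\]
Consequently $(\rho(h)-2^8Q(\infty))_+$ has conditional $L^2$ norm at most
\[
\tilde r_j=2s_j+2^{8-j}\Delta_j+\sum_{b\in\mathcal B}2b\exp(-2^{j-9}b).
\]
Let $r_j=\min(2,\tilde r_0,\dots,\tilde r_j)$. Let $\hat X_j$ be the estimator $\tau_{\hat g}x$ of an index that attains this minimum, or $x$ itself if $r_j=2$.

It remains to bound $\sum_j2^j\tilde r_j$. First, $\sum_j2^js_j\le2\int_0^\infty\sigma$, which is controlled by \eqref{eq:budget}. Second, $D_j^2\ge16D_{j-4}^2$, so
\[
\Delta_j\le\log Z_{j-4}(1)-\log Z_j(1),
\]
with the convention $Z_j(1)=N$ for $j<0$. Since $1\le Z_j(1)\le N$, we get $\sum_j\Delta_j\le4\log N$. Third, $\sum_j2^jb\exp(-2^{j-9}b)\lesssim1$ for each $b\in\mathcal B$. This proves \eqref{eq:radii}.
\end{proof}

\subsubsection{Choosing the shift}

Take an independent Poisson process $\Pi_{j,m}$ on $\C^m\times(0,\infty)$ for each $j$ and $m$. These processes and $\Pi$ form the seed. Given $\Pi$, generate $Y_0,Y_1,\dots$ in turn. The vector $Y_j$ is selected from $\Pi_{j,m_j}$, as in Lemma~\ref{lem:poi}, using its conditional density given $Y_0,\dots,Y_{j-1}$ in the model of $x$. When $m_j=0$ there is nothing to select. The sequence $Y$ then has the law prescribed by the model.

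By \eqref{eq:radii}, $r_j\to0$ almost surely. Lemma~\ref{lem:radius} with $x'=x$ shows that $\hat X_j(Y)\to X$ in probability. The auxiliary randomness is independent of $(X,Y)$, so in the model $X$ is almost surely a function of $Y$, namely the limit of $\E[X\mid Y_0,\dots,Y_j]$. We define $S(x)$ as this limit, evaluated at the generated sequence. On the null event where the limit is not a shift of $x$, we take the lexicographically smallest shift.

Then $S(x)$ depends only on the orbit of $x$. Given $\Pi$, the pair $(S(x),Y)$ follows the model of $x$.

\subsection{Proof of Theorem~\ref{th:group}}

Since $S$ is constant on orbits, it suffices to prove $\E\|X-X'\|\lesssim\lambda\delta\log N$, where $X=S(x)$ and $X'=S(x')$. Let $j_\zeta$ be the first $j\ge0$ with $2^j\ge\zeta$. Let $j_*\le j_\zeta$ be the first $j$ such that $j=j_\zeta$ or $Y_j\ne Y'_j$. Both indices may be infinite. We use the same auxiliary randomness in $\hat X_j(Y)$ and $\hat X_j(Y')$.

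On $\{j_*\ge j\}$ we have $\hat X_{j-1}(Y)=\hat X_{j-1}(Y')$, and therefore
\begin{equation}\label{eq:tri}
\|X-X'\|\le2\delta+2^9Q(\infty)+e_{j-1}+e'_{j-1}.
\end{equation}

Condition on $\Pi$ and let $j<j_\zeta$. On $\{j_*\ge j\}$, the vectors $Y_j$ and $Y'_j$ are selected from the same Poisson process, which is independent of the past. The later $Y_i$ depend only on $Y_0,\dots,Y_j$ and on later processes. Thus $\PP(j_*=j\mid Y)\le\eta_j$, where $\eta_j$ is the function of Lemma~\ref{lem:poi} for the two conditional densities at the history $(Y_0,\dots,Y_{j-1})$, evaluated at $Y_j$. By the chain rule and the convexity of relative entropy, and by \eqref{eq:psi},
\[
\E[\eta_j^2\mid\Pi]\le9\,\KL\big(Y_0,\dots,Y_j\,\|\,Y'_0,\dots,Y'_j\big)\le\frac92\sum_{i\le j}|\Psi_i-\Psi'_i|^2\le9\cdot2^jQ(2^j).
\]
Cauchy-Schwarz and Lemma~\ref{lem:radius} give
\[
\E[\mathbf 1_{j_*=j}\,e_{j-1}\mid\Pi]\le3\,r_{j-1}\sqrt{2^jQ(2^j)} .
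\]
Conditioning on $Y'$ instead of $Y$ gives the same bound for $e'_{j-1}$.

For $j=j_\zeta$, we simply use $\E[e_{j-1}+e'_{j-1}\mid\Pi]\le2r_{j-1}$. On $\{j_*=\infty\}$, we let $j\to\infty$ in \eqref{eq:tri} and use $r_j\to0$. Altogether,
\begin{equation}\label{eq:total}
\E\|X-X'\|\le2\delta+2^9\,\E Q(\infty)+2\sum_{j\ge0}\E\big[r_{j-1}\mathbf 1_{j_\zeta=j}\big]+6\,\E\sum_{j\ge0}r_{j-1}\sqrt{2^jQ(2^j)} .
\end{equation}

The second term is $\lesssim\lambda\delta\log N$ by \eqref{eq:Q}. In the third term, $r_{j-1}$ is known at time $2^{j-1}$, and is constant for $j=0$. The bound on the hazard rate shows that this term is $\lesssim\lambda\delta\sum_j2^j\,\E r_{j-1}$, which is $\lesssim\lambda\delta\log N$ by \eqref{eq:radii}.

For the last term, let $0<v<2$ and let $\nu(v)$ be the first $j$ with $r_j\le v$. Then $T_v=2^{\nu(v)}$ is a stopping time, and $r_{j-1}>v$ if and only if $j\le\nu(v)$. Since $Q$ is nondecreasing,
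\[
\sum_{j\ge0}r_{j-1}\sqrt{2^jQ(2^j)}=\int_0^2\sum_{j\le\nu(v)}\sqrt{2^jQ(2^j)}\,dv\le4\int_0^2\sqrt{T_v\,Q(T_v)}\,dv .
\]
By Cauchy-Schwarz and \eqref{eq:Q}, $\E\sqrt{T_vQ(T_v)}\lesssim\lambda\delta\,\E T_v$. Finally, $\int_0^2T_v\,dv\le\sum_j2^jr_{j-1}$, and \eqref{eq:radii} applies again. Every term of \eqref{eq:total} is thus $\lesssim\lambda\delta\log N$. \hfill$\Box$

\section{Appendix: Proof of the lower bound in Theorem~\ref{th:main}}\label{app:lower}

\subsection{Introduction}

Fix a rule with finite distortion $D$ for the order $\lambda\in[2,\infty]$. Since $D\ge1$, we may assume that $N$ exceeds a large absolute constant. Put
\[
J=\lfloor\tfrac16\log_2N\rfloor,\quad M=2^J,\quad\delta=2^{-J},\quad n=4^J,\quad L=MJn,\quad q=\max\big(4,\lfloor\min(\lambda,J)\rfloor\big).
\]
Then $\ell\lesssim q\le J$, so it suffices to prove that $qJ^{1-1/\lambda}\lesssim D$. In this appendix $\|\cdot\|$ is the norm of $L^\lambda(S^1)$.

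A \emph{configuration} is a family $z=(z_{j,i,r})$ of numbers in $[0,q]$, with $1\le j\le J$, $1\le i\le n$ and $r\in\Z_{2^j}$. The entries with first index $j$ form \emph{layer} $j$. The group $\Z_M$ acts by $(m\cdot z)_{j,i,r}=z_{j,i,r+m}$. A configuration is \emph{free} if its stabilizer is trivial.

Divide $[0,1/M)$ into $Jn$ equal arcs labeled $(j,i)$, and translate these by $m/M$ to obtain $L$ arcs labeled $(m,j,i)$. Let $b_z$ be the function whose graph over the arc $(m,j,i)$ is the symmetric tent of height $2^{-j}z_{j,i,m\bmod2^j}$. It is $qL$-Lipschitz. Set
\[
\varphi_z(t)=b_z(t)+\frac{qL}M\cos(2\pi Mt).
\]
Then $\varphi_{m\cdot z}=\varphi_z(\cdot+m/M)$, and $\varphi_z$ is $B$-Lipschitz with $B=8qL\le N\delta$. The sequence $a_k=k/N+\varphi_z(k/N)/B$ is nondecreasing, so it defines a distribution $f_z$.

Fix a representative $z^\circ$ in each orbit of $\Z_M$. Let $g\in\Z_N$ be the cut chosen by the rule for $f_{z^\circ}$, taking the smallest one if several cuts give the same unrolling. For a free configuration $z=m\cdot z^\circ$, put $\theta(z)=g/N-m/M\in S^1$. Then
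\begin{equation}\label{eq:theta}
\varphi_z(\cdot+\theta(z))=\varphi_{z^\circ}(\cdot+g/N),\qquad\theta(m'\cdot z)=\theta(z)-m'/M .
\end{equation}

\subsection{Preliminary results}

\begin{lemma}\label{lem:transfer}
Let $z,z'$ be free with $\|\varphi_z-\varphi_{z'}\|_\infty\le\delta$, and let $h=\theta(z)-\theta(z')$. Then $\E\|\varphi_z(\cdot+h)-\varphi_z\|\le6D\delta$.
\end{lemma}

\begin{proof}
Let $y$ and $y'$ be the vectors of samples of $\varphi_{z^\circ}$ and $\varphi_{z'^\circ}$ at the points $k/N$. Some shift of $y'$ is uniformly within $\delta+B/N\le2\delta$ of $y$. Hence $\RMK_\lambda(f_{z^\circ},f_{z'^\circ})\le2\delta/B$, and the means of $y$ and $y'$ differ by at most $2\delta$. By \eqref{eq:dist} and \eqref{eq:line}, the chosen cuts $g,g'$ satisfy
\[
\E\|\tau_gy-\tau_{g'}y'\|_\lambda\le2D\delta+2\delta .
\]
By \eqref{eq:theta}, $\tau_gy-\tau_{g'}y'$ is the vector of samples of the $2B$-Lipschitz function $\varphi_z(\cdot+\theta(z))-\varphi_{z'}(\cdot+\theta(z'))$. The norm of this function exceeds that of its samples by at most $B/N\le\delta$. Replacing $\varphi_{z'}$ by $\varphi_z$ costs another $\delta$. The total is $(2D+4)\delta\le6D\delta$.
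\end{proof}

Call $z$ \emph{spread} if, for every $j$ and all $r\ne r'$ in $\Z_{2^j}$, at least $2^{-q-3}n$ indices $i$ satisfy $|z_{j,i,r}-z_{j,i,r'}|\ge q/2$. A spread configuration is free, as one sees from layer $J$.

\begin{lemma}\label{lem:digits}
If $z$ is spread, then for every $h\in S^1$,
\[
qJ^{-1/\lambda}\sum_{j=1}^J2^{-j}\,\big|1-e^{2\pi\mathrm iMh/2^j}\big|\lesssim\|\varphi_z(\cdot+h)-\varphi_z\| .
\]
\end{lemma}

\begin{proof}
Write $h=m/M+\varepsilon$ with $|\varepsilon|\le1/(2M)$. Decompose $W=\varphi_z(\cdot+h)-\varphi_z$ as $u_1+u_2+u_3$, where
\[
u_1=b_z(\cdot+m/M)-b_z,\qquad u_3=b_z(\cdot+h)-b_z(\cdot+m/M),
\]
and $u_2$ is the difference of the cosine terms. We have $\|u_3\|\le qL|\varepsilon|$ and
\[
\|u_2\|\ge\|u_2\|_{L^2}=\sqrt2\,\frac{qL}M\,|\sin(\pi M\varepsilon)|\ge2qL|\varepsilon| .
\]
Let $P$ be the average over the translations by multiples of $1/M$. It is a contraction, with $Pu_1=0$ and $Pu_2=u_2$. Applying $P$ to $W$ gives $qL|\varepsilon|\le\|W\|$. Applying $1-P$ then gives $\|u_1\|\le4\|W\|$.

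If $m\not\equiv0\pmod M$, let $j_0$ be the smallest $j$ with $m\not\equiv0\pmod{2^j}$. Otherwise put $j_0=\infty$. When $j_0$ is finite, $|u_1|$ is a tent of height at least $2^{-j_0}q/2$ on a fraction at least $2^{-q-3}/J$ of the arcs. Since $(q+3)/\lambda\le7/2$, we get
\[
qJ^{-1/\lambda}2^{-j_0}\lesssim\|u_1\|\le4\|W\| .
\]
The sum in the statement is at most $4\cdot2^{-j_0}+3M|\varepsilon|$, and $qM|\varepsilon|\le\|W\|$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:gap}
Consider the Markov chain on $\{0,\dots,q\}$ that moves up with probability $1/8$ and down with probability $1/4$, when possible, and otherwise stays in place. It is reversible for the law $\pi(k)\propto2^{-k}$. Its transition operator has spectrum in $[0,47/48]$ on the functions of mean zero.
\end{lemma}

\begin{proof}
Detailed balance is immediate. The operator is nonnegative because the holding probabilities exceed $1/2$. For a function $u$, put $d_l=u(l+1)-u(l)$. Then
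\[
\sqrt{\pi(k)}\,|u(k)-u(0)|\le\sum_{l<k}2^{-(k-l)/2}\sqrt{\pi(l)}\,|d_l| .
\]
By Young's inequality, $\mathrm{Var}_\pi(u)\le(\sqrt2-1)^{-2}\sum_l\pi(l)|d_l|^2\le6\sum_l\pi(l)|d_l|^2$. The Dirichlet form equals $\frac18\sum_l\pi(l)|d_l|^2$, so the spectral gap is at least $1/48$.
\end{proof}

\subsection{Proof of the lower bound}

Take independent stationary copies $\xi_{j,i,r}$ of the chain, independent of the rule, and extend them to real times by linear interpolation. Define a path of configurations by
\[
z_{j,i,r}(t)=\xi_{j,i,r}(2^jt),\qquad t\in[0,1],
\]
and let $z^l=z(l/M)$ for $0\le l\le M$. Between $z^l$ and $z^{l+1}$, the height of every tent changes by at most $\delta$.

\emph{The configurations are spread.} Fix $l$, $j$ and $r\ne r'$, and let $k=\lfloor2^jl/M\rfloor$. The events $\{\xi_{j,i,r}(k)=q,\ \xi_{j,i,r'}(k)=0\}$ are independent in $i$, and each has probability at least $2^{-q-2}$. On such an event, $|z^l_{j,i,r}-z^l_{j,i,r'}|\ge q-2\ge q/2$. By Chernoff's bound and $q\le J$, all the $z^l$ are spread except on an event of probability
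\[
\beta\le(M+1)\,JM^2\exp(-2^{J-5}).
\]
For large $J$ we have $\beta\le M^{-2}$.

\emph{Every digit changes often.} Define
\[
\Phi_j(z)=e^{2\pi\mathrm iM\theta(z)/2^j}\ \text{ if $z$ is free},\qquad\Phi_j(z)=0\ \text{ otherwise}.
\]
By \eqref{eq:theta}, $\Phi_j(2^{j-1}\cdot z)=-\Phi_j(z)$. The action of $2^{j-1}$ fixes the layers below $j$ and preserves the stationary law of the other layers.

Condition on the randomness of the rule and on the paths of the layers below $j$. Let $t<t'$ be consecutive multiples of $2^{-j}$ in $[0,1]$. At these two times, all chains in the layers $j,\dots,J$ are at integer times, and each makes at least one step in between. Thus $\Phi_j(z(t))$ and $\Phi_j(z(t'))$ are functions of mean zero, bounded by $1$, of the initial and final states of a product of these chains. By Lemma~\ref{lem:gap}, applied to each factor,
\[
\big|\E\,\Phi_j(z(t))\overline{\Phi_j(z(t'))}\big|\le47/48 .
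\]
Hence, for large $J$,
\[
\E\,|\Phi_j(z(t))-\Phi_j(z(t'))|^2\ge2(1-\beta)-47/24\ge1/25 .
\]
The difference is bounded by $2$, so its expected modulus is at least $1/50$. There are $2^j$ such time intervals. By the triangle inequality,
\begin{equation}\label{eq:often}
\sum_{l=0}^{M-1}\sum_{j=1}^J2^{-j}\,\E\,|\Phi_j(z^{l+1})-\Phi_j(z^l)|\ge J/50 .
\end{equation}

\emph{Conclusion.} Suppose that $z^l$ and $z^{l+1}$ are spread, and put $h=\theta(z^l)-\theta(z^{l+1})$. Then $|\Phi_j(z^{l+1})-\Phi_j(z^l)|=|1-e^{2\pi\mathrm iMh/2^j}|$. By Lemmas~\ref{lem:digits} and~\ref{lem:transfer}, the expectation over the rule of the inner sum in \eqref{eq:often} is $\lesssim q^{-1}J^{1/\lambda}D\delta$. The exceptional event contributes at most $2M\beta\le2/M$ to the whole sum. Since $M\delta=1$, we obtain $J\lesssim q^{-1}J^{1/\lambda}D$ for large $J$. This is the required bound. \hfill$\Box$

\begin{thebibliography}{99}

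\bibitem{AGMP} A. Andoni, A. Goldberger, A. McGregor and E. Porat. Homomorphic fingerprints under misalignments: sketching edit and shift distances. \emph{STOC}, 2013.

\bibitem{BL} Y. Benyamini and J. Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis}. American Mathematical Society, 2000.

\bibitem{BDMQV} B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.

\bibitem{Bre} D. Bremner, T. M. Chan, E. D. Demaine, J. Erickson, F. Hurtado, J. Iacono, S. Langerman, M. P\u{a}tra\c{s}cu and P. Taslakian. Necklaces, convolutions, and $X+Y$. arXiv:1212.4771, 2012.

\bibitem{CIM} J. Cahill, J. W. Iverson and D. G. Mixon. Towards a bilipschitz invariant theory. arXiv:2305.17241, 2023.

\bibitem{DR} A. Das and C. Rosendal. A sphere obstruction for the Hilbert shift quotient. arXiv:2610.31468, 2026.

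\bibitem{DRG} J. Delon, J. Rabin and Y. Gousseau. Transportation distances on the circle and applications. arXiv:0906.5499, 2009.

\bibitem{DSS} J. Delon, J. Salomon and A. Sobolevski. Fast transport optimization for Monge costs on the circle. \emph{SIAM J. Appl. Math.}, 70, 2010.

\bibitem{DLS} N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.

\bibitem{FRT} J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 69, 2004.

\bibitem{KN} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 334, 2006.

\bibitem{KPS} R. Krauthgamer, N. Petruschka and S. Sapir. The power of recursive embeddings for $\ell_p$ metrics. Preprint, 2025.

\bibitem{LA19} C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

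\bibitem{LA21} C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Trans. Inf. Theory}, 67, 2021.

\bibitem{Lowe} D. G. Lowe. Distinctive image features from scale-invariant keypoints. \emph{Int. J. Comput. Vis.}, 60, 2004.

\bibitem{Mat} J. Matou\v{s}ek. On embedding expanders into $\ell_p$ spaces. \emph{Israel J. Math.}, 102, 1997.

\bibitem{NR} A. Naor and K. Ren. Optimal randomized clustering for subsets of $L_p$ when $p>2$. Preprint, 2025.

\bibitem{RTG} Y. Rubner, C. Tomasi and L. J. Guibas. The Earth Mover's Distance as a metric for image retrieval. \emph{Int. J. Comput. Vis.}, 40, 2000.

\bibitem{Sim} D. R. Simon. On the power of quantum computation. \emph{SIAM J. Comput.}, 26, 1997.

\bibitem{WPMK} M. Werman, S. Peleg, R. Melter and T. Y. Kong. Bipartite graph matching for points on a line or a circle. \emph{J. Algorithms}, 7, 1986.

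\end{thebibliography}

\end{document}
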